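# Dynamic Potential Games by Feedback: Memory Lower Bounds and Three-Player Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic potential game can be solved through one optimal control problem, whatever constraints the players share. Zazo et al. bring their smart-grid game into this class by a state-feedback change of the action variables. We study how far such a change can go when it may be nonlinear and have memory.

Suppose that the actions within a time slot are observed in a fixed order. Then almost every linear-quadratic game with $Q$ players, $S$ states, scalar actions and finite horizon $T\ge QS$ becomes an exact potential game if each player stores $(Q-2)S$ numbers besides the state. Continuous policies cannot do with fewer. The same number is needed by arbitrarily small perturbations of a game of smart-grid type with simultaneous moves. With vector actions and stable linear policies, this also holds over an infinite horizon.

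For three players, an infinite horizon and a discount factor below $1/27$, the limits are more severe. One smooth game with a scalar state can be made potential, but not by continuous policies of finite memory. Another cannot be made potential at all. For finite games, it is undecidable whether this can be done.

## I. Introduction

When several users share a resource that evolves in time, each faces an optimal control problem that depends on the decisions of the others. In a *dynamic potential game* (DPG), these coupled problems can be replaced by a single multivariate optimal control problem (MOCP). Zazo, Valcarcel Macua, Sánchez-Fernández and Zazo [1] developed this reduction for games with shared constraints, extending the static theory of [2], [3].

Their first application uses a step that their general theory does not discuss. In the smart-grid game of [1, Sec. V], the potential appears after the action $u^i_t$ is replaced by $D^ix_t-u^i_t$. A player who holds the new variable fixed is following a feedback law, so the substitution changes the set of policies. This suggests a way to enlarge the class of DPG: given a game, look for a set of policies in which it has a potential, while keeping every action available after every history. We ask how much can be gained in this way, and at what price.

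The later works on DPG that we know of treat the policy class as given. Open-loop policies with constraints are studied in [4], [5], and parametric closed-loop policies in [6]. Guo and Zhang [7] characterize the potential property for an arbitrary given class. They also show that, under a rank condition, a continuous-time linear-quadratic (LQ) game is a Markov potential game only if all costs are identical. Hosseinirad et al. [8] reach nearly the same conclusion for linear feedback in discrete time, with two players and a scalar state. For these standard classes, potential games are exceptional.

It is classical that equilibria depend on how an action sequence is represented as a feedback law [9]. For sequential games, [10], [11] obtain an ordinal substitute for a potential by restricting the permitted changes of strategy. These works do not ask which policy classes give an exact potential. We know of no earlier lower bound that holds over all such classes.

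Our first contribution is a rigidity theorem. Under hypotheses stated in Sec. IV, every admissible class that has a potential has the *same* potential, an MOCP objective on the original state. Choosing a class becomes a decoupling problem.

Our second contribution solves this problem for generic finite-horizon LQ games with scalar actions and ordered moves. Once $T\ge QS$, the least memory per player among continuous policies is exactly $(Q-2)S$. Hence a memoryless affine substitution, like that of [1], works for almost every such game with two players and for almost none with more.

Our third contribution concerns nonlinear games. For a broad family of two-player games, memory remains unnecessary. With three players we construct games that need unbounded memory or admit no suitable class, and we prove an undecidability result. The infinite-horizon versions require a discount factor below $1/27$.

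**Outline:** Sec. II gives the definitions, and Sec. III reviews the case of a given class. Sec. IV proves the rigidity theorem. Secs. V–VII treat LQ games, smooth three-player games and finite games. Sec. VIII concludes.

## II. Problem Setting

There are $Q\ge2$ players. In slot $t$ the state is $x_t\in\mathcal X\subseteq\mathbb R^S$, and player $i$ chooses $u^i_t\in\mathcal U^i$. With $x_0$ given and $0<\beta<1$, player $i$ maximizes
$$
J^i=\sum_{0\le t<T}\beta^t\pi^i(x_t,u_t),\qquad x_{t+1}=f(x_t,u_t). \tag{1}
$$
When $T=\infty$ we assume bounded utilities, except in Sec. V-C.

We number the individual actions. *Move* $k=Qt+j$ belongs to player $p(k)=j$, and its action is $u(k)=u^j_t$. Its *history* is $(u(1),\dots,u(k-1))$, and its *position* is $s_k=(x_t,u^1_t,\dots,u^{j-1}_t)$.

A *rule* $\gamma_k$ maps histories to actions. It is *simultaneous* if it ignores the earlier actions of its own slot, as in [1]. Allowing other rules strengthens a lower bound, and we say so whenever an upper bound uses them. A *policy* $\gamma^i$ consists of one rule for each move of player $i$. A profile $\gamma$ of policies produces a *play*, that is, a sequence of actions. We regard functions of the play as functions of $\gamma$.

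**Definition 1.** A *policy class* is a product $\Gamma=\prod_k\Gamma_k$ of sets of rules. It is *complete* if, for every move $k$, history and action, some rule in $\Gamma_k$ selects that action at that history. It is a *potential class* if it is complete and there is $P:\Gamma\to\mathbb R$ such that $J^i-P$ does not depend on $\gamma^i$, for every $i$. A class is simultaneous, or continuous, if all its rules are.

By choosing rules move by move, we obtain the following property of complete classes.

**(C)** Given policies from $\Gamma$ for some of the players, every play consistent with them is produced by a profile in $\Gamma$ that contains them.

The players may share constraints $g(x_t,u_t,t)\le0$. A profile is a *Nash equilibrium* (NE) if its play is feasible and no player can obtain a better feasible play by switching to another policy, inside or outside $\Gamma$. By (C), it suffices to check deviations inside a complete class. This is why we require completeness.

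**Definition 2.** The *order* of a policy of player $j$ is the least $m$ for which it is generated by a controller
$$
u^j_t=\varphi_t(\xi_t,x_t,u^1_t,\dots,u^{j-1}_t),\qquad \xi_{t+1}=\psi_t(\xi_t,x_t,u_t), \tag{2}
$$
with $\xi_t\in\mathbb R^m$, $\xi_0$ given and every $\psi_t$ continuous. The order is infinite if there is no such $m$.

The controller may be nonlinear and time-varying, and it reads the state at no cost. Our lower bounds use a standard consequence of invariance of domain: a nonempty open subset of $\mathbb R^n$ has no continuous injection into $\mathbb R^{n'}$ if $n'<n$.

## III. Overview of Potential Games for a Given Class

Definition 1 expresses the exact potential property [2] in the separable form of [3] and [7, Thm. 2.2]. Each utility is a common term plus a term that the player cannot influence. Constant rules form a complete class, and they give the open-loop game.

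In the smart-grid game of [1], player $i$ receives a common term plus $q^i(u^i_t-D^ix_t)$, where $q^i$ is a negative definite quadratic form. Let $\Pi$ be the sum of the common term and all the $q^j$. Then
$$
\pi^i=\Pi-\sum_{j\ne i}q^j(u^j_t-D^jx_t). \tag{3}
$$
Against constant rules, player $i$ can influence the last sum through the state. In the complete class $u^j_t=D^jx_t+v^j_t$, with free offsets $v^j_t$, that influence disappears. Thus [1] uses a potential class of order zero.

## IV. Dynamic Potential Games with a Choice of Class

We first generalize (3) and show how to compute the generalization. We then characterize all potential classes.

**Definition 3.** A *residual form* of (1) is an identity
$$
J^i=\text{const}^i+\Phi+\sum_{k:\,p(k)\ne i}r^i_k(s_k,u(k)),\qquad \Phi=\sum_{0\le t<T}\beta^t\Pi(x_t,u_t,t), \tag{4}
$$
in which each residual $r^i_k$ is everywhere nonnegative or everywhere nonpositive, and at every position some action makes it zero. If $T=\infty$, we also require that $\Pi$ be bounded and that $|r^i_k|\le C\beta^t$ in slot $t$, for some constant $C$. We set $r^{p(k)}_k=0$.

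For finite $T$, put $V^i_{QT+1}=0$ and define backwards, for $k=Qt+j$,
$$
G^i_k=V^i_{k+1}(s_{k+1})+\mathbb 1_{\{j=Q\}}\beta^t\pi^i(x_t,u_t),\qquad
V^i_k(s_k)=\operatorname*{ext}_{u(k)}\big(G^i_k-G^j_k\big). \tag{5}
$$
Here $G^i_k$ is a function of $(s_k,u(k))$. The operator ext is a minimum or a maximum, and the choice may depend on $(i,k)$.

**Lemma 1.** If all extrema in (5) are attained, then $r^i_k=G^i_k-G^{p(k)}_k-V^i_k$ and $\Phi=\sum_kG^{p(k)}_k$ give a residual form.

*Proof.* The conditions on signs and zeros hold by construction. Along any play, the definition of $G^i_k$ gives $\sum_kG^i_k=J^i+\sum_{k\ge2}V^i_k$. The definition of $r^i_k$ gives $\sum_kG^i_k=\Phi+\sum_{k\ge1}V^i_k+\sum_kr^i_k$. Comparing the two yields (4) with constant $V^i_1(x_0)$. The terms of $\Phi$ that belong to slot $t$ depend only on $(x_t,u_t,t)$. ∎

**Theorem 1.** Suppose that (1) has a residual form, and that $T<\infty$ or $\beta<3^{-Q}$. A complete class is a potential class if and only if
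$$
r^i_k\ \text{ does not depend on }\gamma^i,\qquad\text{for all } i,k. \tag{6}
$$
In that case $P-\Phi$ is constant. Moreover, for any shared constraints, every solution of the MOCP
$$
\text{maximize }\Phi\quad\text{s.t.}\quad x_{t+1}=f(x_t,u_t),\quad g(x_t,u_t,t)\le0 \tag{7}
$$
is the play of an NE in the class.

The substance of the theorem is the necessity of (6). Residuals cannot cancel across moves, and a different potential cannot help. No regularity of the rules is assumed.

*Proof.* First, if (6) holds, then $P=\Phi$ is a potential by (4). A solution of (7) is produced by a profile in $\Gamma$. By (C), any unilateral deviation changes the deviator's utility and $\Phi$ by the same amount, so this profile is an NE.

Second, let $P$ be any potential. For a function $F$ on $\Gamma$, let $\|F\|_i$ be the supremum of $|F(\gamma)-F(\gamma')|$ over profiles that differ only in the policy of player $i$. Define
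$$
\Theta^i_k=\Phi-P+\sum_{l\le k}r^i_l,\qquad \delta_k=\max_i\|\Theta^i_k\|_i .
$$
Since $\|J^i-P\|_i=0$, we have $\delta_{QT}=0$ if $T<\infty$, and $\delta_{Qt}=O(\beta^t)$ if $T=\infty$.

Third, we prove that
$$
\delta_{k-1}\le3\delta_k. \tag{8}
$$
Let $j=p(k)$. Since $\Theta^j_{k-1}=\Theta^j_k$, only the players $i\ne j$ need attention. The difference
$$
\Theta^i_{k-1}-\Theta^j_k=\sum_{l<k}(r^i_l-r^j_l)
$$
does not depend on $\gamma_k$, which is a rule of player $j$. Hence changing $\gamma_k$ alone changes $\Theta^i_{k-1}$ by at most $\delta_k$.

Suppose $r^i_k\ge0$, and let $F(\gamma)$ be the infimum of $\Theta^i_k$ over all replacements of $\gamma_k$ within $\Gamma_k$. (If $r^i_k\le0$, take the supremum.) We have $\Theta^i_k=\Theta^i_{k-1}+r^i_k$, and completeness gives a replacement that makes $r^i_k$ zero. Therefore $|F-\Theta^i_{k-1}|\le\delta_k$. Since $\gamma_k$ is not a rule of player $i$, we also have $\|F\|_i\le\|\Theta^i_k\|_i\le\delta_k$. These two bounds give (8).

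Finally, (8) implies $\delta_k\le3^{Qt-k}\delta_{Qt}$ for $Qt\ge k$. Taking $t=T$, or letting $t\to\infty$, shows that every $\delta_k$ vanishes. Since $r^i_k=\Theta^i_k-\Theta^i_{k-1}$, condition (6) follows. Since $\delta_0=0$, no player can change $\Phi-P$, so it is constant. ∎

At each move, (6) asks the mover to shield $Q-1$ residuals, each from a different opponent. With two players this is often easy.

**Corollary 1.** Let $Q=2$, and suppose there is a residual form in which the range of $r^i_k(s_k,\cdot)$ does not depend on $s_k$. Then there is a potential class of order zero, not necessarily continuous or simultaneous.

The hypothesis holds if $T<\infty$, the action sets are Euclidean spaces, $f$ is continuous, and $\pi^1-\pi^2+|u^1|^2-|u^2|^2$ is bounded and continuous.

*Proof.* Let $\Gamma_k$ consist of the functions of the position along which the opponent's residual is constant. This class satisfies (6), so $\Phi$ is a potential. The hypothesis on the ranges makes it complete.

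For the last statement, take minima in (5). Suppose that the functions $V^i$ at the start of slot $t+1$ are bounded and continuous. At player 2's move, $G^1_k-G^2_k$ is $\beta^t(|u^2|^2-|u^1|^2)$ plus a bounded continuous function. Its minimum over $u^2$ is attained in a fixed ball, and equals $-\beta^t|u^1|^2$ plus a bounded continuous function. The same reasoning at player 1's move completes the induction. Each residual is continuous and unbounded in the action and has minimum zero, so its range is $[0,\infty)$. ∎

## V. Linear-Quadratic Games: The Exact Memory Requirement

### A. Upper and lower bounds on the order

Let $T<\infty$, $\mathcal U^i=\mathbb R$ and $f(x,u)=Ax+Bu$, and let each $\pi^i$ be a quadratic form in $(x,u)$. For $i\ne p(k)$, call the coefficient $c^i_k$ of $u(k)^2$ in $G^i_k-G^{p(k)}_k$ a *pivot*.

**Assumption 1.** All pivots met in the recursion (5) are nonzero.

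Under this assumption, (5) is a repeated completion of squares. The objective $\Phi$ is quadratic, and
$$
r^i_k=c^i_k\,(e^i_k)^2,\qquad e^i_k=u(k)-\lambda^i_k(s_k),
$$
with $\lambda^i_k$ linear.

For a difference $w$ of two plays, we compute states and positions from the zero initial state. Define
$$
L_i=\{w:\ e^i_k(w)=0\text{ whenever }p(k)\ne i\},\qquad W_j=\sum_{i\ne j}L_i .
$$
The equations are triangular, so $L_i$ is freely parametrized by the actions of player $i$. Consider the element of $L_{p(k)}$ whose parameter is the unit vector at move $k$. It vanishes before move $k$, so these elements form a unit triangular basis of $\mathbb R^{QT}$. It follows that the sum defining $W_j$ is direct, and that $W_j$ is freely parametrized by the actions of the opponents of $j$.

**Lemma 2.** Under Assumption 1, there is a potential class of affine policies of order at most $(Q-2)S$. It is simultaneous if every $\lambda^i_k$ depends only on the state.

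*Proof.* First, write $w\in W_j$ as $\sum_{i\ne j}w^{(i)}$ with $w^{(i)}\in L_i$, and let $z^i_t$ be the state produced by $w^{(i)}$. Player $j$ can recover the summands move by move.

- At move $k$ of slot $t$, for $i\notin\{j,p(k)\}$, the entry $w^{(i)}(k)$ is obtained by applying $\lambda^i_k$ to $z^i_t$ and the earlier entries of $w^{(i)}$ in the slot.
- If $p(k)\ne j$, the entry $w^{(p(k))}(k)$ is the observed action minus the other entries.
- If $p(k)=j$, the entries add up to $w(k)$.
- At the end of the slot, $z^i_{t+1}=Az^i_t+Bw^{(i)}_t$.

Since $\sum_{i\ne j}z^i_t=x_t$, one of the $Q-1$ vectors $z^i_t$ need not be stored.

Second, let player $j$ run this linear recursion on the actual play. The stored vectors start at zero, and the remaining one is computed from the actual state. At its own move $k$, the player plays the sum of the entries plus a free offset $v(k)$. This class is complete, has order at most $(Q-2)S$, and is simultaneous in the stated case.

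Third, the offset $v(k)$ that produces a given play is an affine function of the play. By the first step, its linear part vanishes on $W_{p(k)}$. When player $i$ changes policy, the play moves within the common kernel of these linear parts over all $k$ with $p(k)\ne i$. This kernel has dimension $T$ by triangularity, and it contains $L_i$. It therefore equals $L_i$, and (6) holds. ∎

**Lemma 3.** Under Assumption 1, let $\gamma^j$ be any policy in any continuous potential class. The plays consistent with $\gamma^j$ contain a coset of $W_j$.

*Proof.* Fix the policies of all players except $i$. By (C) and continuity, the plays that $i$ can produce are a continuous image of the space $\mathbb R^T$ of its action sequences. By Theorem 1, each $(e^i_k)^2$ is constant on this connected set, and hence so is $e^i_k$. The set thus lies in a coset of $L_i$. It is the whole coset, because the actions of $i$ are arbitrary. Changing the policies of the opponents of $j$ one at a time, we can add any element of $W_j$ to the play. ∎

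For a slot $\tau$, let $W^\tau_j$ consist of those $w\in W_j$ in which the opponents of $j$ play zero from slot $\tau$ on. On this space, define the linear map
$$
H_{j,\tau}\,w=(x_\tau,w^j_\tau,\dots,w^j_{T-1}).
$$
The next lemma is the rank argument of realization theory [12], in topological form.

**Lemma 4.** If the plays consistent with $\gamma^j$ contain a coset of $W_j$, then $\gamma^j$ has order at least $\operatorname{rank}H_{j,\tau}-S$.

*Proof.* Let the coset be $\bar u+W_j$, and let $E$ be a complement of $\ker H_{j,\tau}$ in $W^\tau_j$. In the plays $\bar u+w$ with $w\in E$, the opponents act identically from slot $\tau$ on. For a controller (2), the pair $(x_\tau,\xi_\tau)$ therefore determines $H_{j,\tau}w$, and hence $w$. So $w\mapsto(x_\tau,\xi_\tau)$ is a continuous injection of $E$ into $\mathbb R^{S+m}$. ∎

### B. A perturbed smart grid and the generic case

Let the actions lie in $\mathbb R^d$, and let $y_t=\sum_lu^l_t$ be the total consumption. The state is $x_t=(y_{t-1},\dots,y_{t-N})$, so $S=dN$. With player indices taken modulo $Q$, define
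$$
\mathcal G_\varepsilon:\qquad \pi^i=-|x_t|^2-|u^i_t|^2-|u^{i+1}_t|^2+|u^{i+1}_t-\varepsilon y_{t-N}|^2. \tag{9}
$$
At $\varepsilon=0$ there is a common state cost and a private action cost. This is the form to which [1] reduces its smart-grid game, and constant rules form a potential class.

Put $e^{il}=u^l_t-\varepsilon\mathbb 1_{\{l=i+1\}}y_{t-N}$ for $l\ne i$, and $e^{ii}=0$. Then
$$
\pi^i=\Pi+\sum_l|e^{il}|^2,\qquad \Pi=-|x_t|^2-|u_t|^2 .
$$
Backward induction in (5) gives, at move $k=Qt+j$,
$$
G^i_k-G^{i'}_k=\beta^t\sum_{l\le j}\big(|e^{il}|^2-|e^{i'l}|^2\big).
$$
Indeed, when $i'=j$, minimizing over $u^j_t$ removes exactly the term $\beta^t|e^{ij}|^2$. These terms are therefore the residuals. For $d=1$, every pivot in slot $t$ equals $\beta^t$.

The definitions of $L_i$, $W_j$ and $H_{j,\tau}$, and Lemma 4, apply unchanged for every $d$.

**Lemma 5.** In $\mathcal G_\varepsilon$ with $\varepsilon\ne0$ and $QN\le T<\infty$, we have $\operatorname{rank}H_{j,N}=(Q-1)S$ for every $j$.

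*Proof.* By cyclic symmetry, take $j=Q$. An element of $L_i$ is determined by its total consumption $\sigma^i_t$: player $i+1$ plays $\varepsilon\sigma^i_{t-N}$, player $i$ plays the rest, and the others play zero. Thus $W_Q$ consists of the sequences
$$
w^i_t=\sigma^i_t-\varepsilon\sigma^i_{t-N}+\varepsilon\sigma^{i-1}_{t-N}, \tag{10}
$$
where $\sigma^0=\sigma^Q=0$ and all $\sigma^i_t$ vanish for $t<0$.

The space $W^N_Q$ has dimension $(Q-1)S$, so it suffices to prove that $H_{Q,N}$ is injective. If $H_{Q,N}w=0$, then $w_t=0$ for $t\ge N$. Equation (10) with $i=Q$ gives $\sigma^{Q-1}_t=0$ for $t<(Q-1)N$. If $i\ge2$ and $\sigma^i_t=0$ for $t<iN$, then (10) gives $\sigma^{i-1}_t=0$ for $t<(i-1)N$. Hence every $\sigma^i_t$ vanishes for $t<N$, and so $w=0$. ∎

**Theorem 2.** Fix $Q$, $S$, $\beta$ and a finite $T\ge QS$. The following statements hold for all LQ games with scalar actions whose coefficients lie outside a proper algebraic subset. They also hold for $\mathcal G_\varepsilon$ with $d=1$ and any $\varepsilon\ne0$.

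1. There is a potential class of affine policies of order $(Q-2)S$. For $\mathcal G_\varepsilon$, it is simultaneous.
2. In every continuous potential class, every policy of every player has order at least $(Q-2)S$.

*Proof.* For $\mathcal G_\varepsilon$, combine Lemmas 2–5.

In general, backward induction shows that the pivots and the coefficients of the $\lambda^i_k$ are rational functions of the coefficients of the game, defined at $\mathcal G_1$ with $d=1$. So are the entries of $H_{j,S}$, written in terms of the opponents' actions in the first $S$ slots, because they arise from unit triangular systems. At $\mathcal G_1$, every pivot is nonzero, and each $H_{j,S}$ has a nonzero minor of size $(Q-1)S$. These finitely many rational functions are therefore defined and nonzero outside a proper algebraic subset. There, Lemmas 2–4 apply. ∎

The generic upper bound uses observation within a slot, and it must. With simultaneous rules, the last slot has to be a static potential game. This requires $\partial^2(\pi^i-\pi^j)/\partial u^i\partial u^j=0$, which fails generically.

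### C. Infinite horizon

We now take the setting of [1, Sec. V]: vector actions, simultaneous moves, $T=\infty$ and any $\beta\in(0,1)$. Let $\mathcal H$ be the Hilbert space of plays with $\sum_t\beta^t|u_t|^2<\infty$. An operator is *causal* if its output in slot $t$ depends only on its input in slots up to $t$. It is *strictly causal* if only earlier slots matter.

A *stable linear class* is given by $u=Fu+v$, where $F$ is a bounded strictly causal linear operator on $\mathcal H$ and $M=(I-F)^{-1}$ is bounded. Player $i$ chooses the component $v^i$ of $v\in\mathcal H$. Potentials are defined as before.

**Theorem 3.** Consider $\mathcal G_\varepsilon$ with $N=1$, $d=S$, $T=\infty$ and $\varepsilon\ne0$. In every stable linear class that has a potential, every policy has order at least $(Q-2)S$. For small $|\varepsilon|$, a time-invariant stable linear class with a potential attains this order.

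*Proof.* First, let $R_i$ be the operator on $\mathcal H$ that maps $w$ to the sequences $(e^{il})_{l=1}^Q$. Let $M_i$ be the block column of $M$ that belongs to player $i$, and put $Y_i=R_iM_i$. Since $M-I$ is strictly causal and $e^{ii}=0$, the operator $Y_i$ is strictly causal. For $\eta\in\mathcal H$ with $\eta^i=0$,
$$
(R_i^*\eta)^l_t=\eta^l_t-\varepsilon\beta\,\eta^{i+1}_{t+1}. \tag{11}
$$
Hence $R_i^*Y_i$ is causal, and so is
$$
\Psi=[\,R_1^*Y_1\ \cdots\ R_Q^*Y_Q\,]\,(I-F).
$$

Second, if there is a potential, the mixed differences of $J^i-J^j$ in $(v^i,v^j)$ vanish. This means that $M_j^*R_i^*R_iM_i=M_j^*R_j^*R_jM_i$. The left side is block $(j,i)$ of $M^*\Psi M$, and the right side is the adjoint of block $(i,j)$. So $\Psi$ is self-adjoint. Being also causal, it is block diagonal in time.

Third, let $Z$ subtract the average over the players in each slot. The last term of (11) is the same for all $l$, so $Z\Psi=[\,ZY_1\cdots ZY_Q\,](I-F)$. This operator is both strictly causal and block diagonal, and hence zero. Thus the $Q$ player components of $Y_i$ coincide. Its component $i$ is zero, so $Y_i=0$.

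Fourth, restrict all plays to the first $Q$ slots. Since $Y_i=0$, the range of $M_i$ lies in $L_i$. It equals $L_i$, because the offsets give player $i$ arbitrary actions in these slots. The plays consistent with any policy of player $j$ therefore contain a coset of $W_j$. Lemmas 4 and 5 give the lower bound.

Finally, apply Lemma 2 to each coordinate, leaving $z^{j-1}$ unstored. With $z^j=0$, the controller of player $j$ is
$$
z^i_{t+1}=u^i_t+\varepsilon(z^i_t-z^{i-1}_t)\quad(i\ne j,j-1),\qquad
u^j_t=v^j_t+\varepsilon\Big(x_t-\sum_{i\ne j,j-1}z^i_t\Big).
$$
It satisfies (6) at every move, so $\Phi$ is a potential. For $|\varepsilon|\le1/4$, the recursion gives $\|z\|\le2\|u\|$. Hence $\|F\|=O(\varepsilon)$, and $I-F$ has a bounded inverse for small $|\varepsilon|$. ∎

## VI. Three Players and One State: Unbounded Memory or No Potential Class

Let the three players choose $a_t\in\mathbb R$, $b_t\in\mathbb R$ and $c_t\in\mathbb R^2$. The state lies in $(0,\infty)$, with $x_0=1$. Put $\rho(z)=\tanh|z|^2$ and $\kappa(x)=(\sqrt x,0)$. For any bounded smooth common term $\Pi$, define
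$$
\begin{aligned}
\pi^1&=\Pi+\rho(b)+\rho(c),\\
\pi^2&=\Pi+\rho(a)+\rho(c-\kappa(x)),\\
\pi^3&=\Pi+\rho(a)+\rho(b).
\end{aligned} \tag{12}
$$
These smooth utilities are already in residual form, and the ranges of the residuals do not depend on the position. The next theorem thus shows that Corollary 1 does not extend to three players.

**Theorem 4.** Consider (12) with $2\le T<\infty$, or with $T=\infty$ and $\beta<1/27$.

1. If $x_{t+1}=x_t+a_t^2b_t^2$, there is no potential class.
2. If $x_{t+1}=x_t+(a_t^2-b_t^2)^2$, there is a continuous simultaneous potential class. Every continuous potential class contains a policy of player 3 of order at least $2\lfloor(T-2)/3\rfloor-1$ if $T<\infty$, and one of infinite order if $T=\infty$.

*Proof.* By Theorem 1, a complete class is a potential class exactly when, for all $t$:

- $|a_t|$ depends only on $\gamma^1$, and $|b_t|$ only on $\gamma^2$;
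- $|c_t|$ does not depend on $\gamma^1$;
- $|c_t-\kappa(x_t)|$ does not depend on $\gamma^2$.

First, suppose that the game in part 1 has a potential class. Take two policies of player 1, with $|a_0|=0$ and $|a_0|=2$, and two such policies of player 2. Fix $\gamma^3$ so that $c_1=0$ for the pair $(0,0)$. We have $x_1=17$ for the pair $(2,2)$, and $x_1=1$ for the other three pairs.

For $(2,0)$ we still have $c_1=0$, so $|c_1-\kappa(x_1)|=1$. For $(0,2)$ we have $|c_1-\kappa(x_1)|=1$, so $|c_1|\le2$. Consequently, for $(2,2)$ we have both $|c_1-\kappa(x_1)|=1$ and $|c_1|\le2$. This gives $\sqrt{17}\le3$, a contradiction.

Second, we construct the class in part 2. Players 1 and 2 use constant rules. In slot $t$, put
$$
\alpha=(a_0^2,\dots,a_{t-1}^2,0),\qquad \eta=(b_0^2,\dots,b_{t-1}^2,1),
$$
so that $\sqrt{x_t}=|\alpha-\eta|$. Given a history with values $\bar\alpha,\bar\eta,\bar x$, and an action $\bar c$, define
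$$
K(z)=\min\big\{|\bar c|+|z-\bar\eta|,\ \ |\bar c-\kappa(\bar x)|+|z-\bar\alpha|\big\}.
$$
This is Katětov's extension formula [13]. The triangle inequality gives $K(\bar\eta)=|\bar c|$, $K(\bar\alpha)=|\bar c-\kappa(\bar x)|$, and
$$
|K(z)-K(z')|\le|z-z'|\le K(z)+K(z').
$$
Fix a closed upper or lower half-plane containing $\bar c$. At every history, it contains a unique point $c$ with $|c|=K(\eta)$ and $|c-\kappa(x_t)|=K(\alpha)$. This defines a continuous simultaneous rule that selects $\bar c$ at the given history. The rules so obtained form a complete class with the three required properties.

Third, take any continuous potential class and any $\tau\ge1$ with $3\tau+2\le T$. We choose the rules of $\gamma^3$ in order of time. Let $q$ range over the zero vector and the coordinate unit vectors of $\mathbb R^\tau$. Assign to each $q$ two of the $2\tau+2$ slots $\tau,\dots,3\tau+1$.

- In the first, choose a rule giving $c_t=0$ when player 1 always plays zero and player 2 plays $q$ followed by zeros.
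- In the second, choose a rule giving $c_t=\kappa(x_t)$ when player 1 plays $q$ followed by zeros and player 2 always plays zero.

In both cases, player 3's earlier actions follow the rules already chosen. All other rules are arbitrary.

Consider a play consistent with $\gamma^3$ in which $a_t=b_t=0$ for $t\ge\tau$. By (C), it is produced by some $(\gamma^1,\gamma^2,\gamma^3)$ in the class. Let $t$ be the first slot assigned to $q$, and let $(\bar\gamma^1,\bar\gamma^2,\gamma^3)$ produce the history used there. Under $(\gamma^1,\bar\gamma^2,\gamma^3)$ we still have $c_t=0$, and therefore
$$
|c_t-\kappa(x_t)|^2=x_t=1+\big|(a_s^2)_{s<\tau}-q\big|^2 .
$$
The leftmost quantity does not depend on player 2's policy, so it has the same value in the original play. Symmetrically, in the second slot assigned to $q$, the original play has $|c_t|^2=1+|(b_s^2)_{s<\tau}-q|^2$.

Distances to the $\tau+1$ points $q$ determine a vector in $\mathbb R^\tau$. For any controller (2) generating $\gamma^3$, the pair $(x_\tau,\xi_\tau)$ determines all later $c_t$ and $x_t$ in these plays. It therefore determines $a_s^2$ and $b_s^2$ for every $s<\tau$. Restricting to positive actions gives a continuous injection of $(0,\infty)^{2\tau}$ into $\mathbb R^{1+m}$, so $m\ge2\tau-1$.

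If $T=\infty$, the windows $\tau,\dots,3\tau+1$ for $\tau=4,16,64,\dots$ are disjoint. One policy can serve all of them, and its order is infinite. ∎

## VII. Finite Games: No Verifiable Characterization

The conditions proposed in [1] are meant to be easy to check. We show that no checkable condition describes all games that have a potential class.

**Theorem 5.** Fix $\beta<1/27$ and $T=\infty$. It is undecidable whether a three-player game with finite state and action sets and integer utilities has a potential class. The same holds for simultaneous potential classes.

We use Berger's theorem [14]: it is undecidable whether a finite set of Wang tiles can tile the plane. The five-copy device below is Gottlob's [15, Lemma 3.1]. The requirement that every local choice extend to a global one is studied in [15], [16]. Two parties with separate information also drive the undecidability of distributed synthesis [17].

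*Proof.* First, we encode a nonempty tile set as a formula. Use one Boolean variable for each tile and each cell of $\mathbb Z^2$. The clauses say that each cell has a tile and that adjacent cells do not have mismatched tiles. The formula is satisfiable exactly when a tiling exists.

Replace each variable by five copies. Replace each clause by all clauses obtained by substituting, for each literal, the disjunction of three distinct copies of it. An assignment satisfies the new formula exactly when its majority values satisfy the old one. Hence, if the formula is satisfiable, any values prescribed for at most two copies extend to a satisfying assignment.

The new clauses are the translates of finitely many *templates*, whose cells have offsets in $\{0,1\}^2$. Each variable is a cell together with one of finitely many *names*. By repeating literals, we give all templates the same length $\nu$.

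Second, we define the game. In each slot, player 1 announces a template and two bits, and player 2 announces a name and two bits. After $t\ge1$ slots, each player's bits spell a cell of $\{0,\dots,2^t-1\}^2$, most significant bits first. Together with the latest template and name, these cells specify a clause $C$ and a variable $Y$.

The state records the latest template and name. It also records each coordinate of the difference of the two cells, replaced by the symbol "far" if its magnitude exceeds 1. A coordinate $\Delta$ is updated to $2\Delta+\Delta'$ with $|\Delta'|\le1$, so "far" is absorbing. There are finitely many states, and the state tells which literals of $C$ involve $Y$.

Player 3 chooses a pointer $\mu\in\{0,\dots,\nu-1\}$ and a bit $y$. If literal $\mu$ of $C$ involves $Y$, let $\hat y$ be the value of $Y$ that makes it true. Otherwise, and in the initial state, let $\hat y=y$. Number the actions of players 1 and 2 from zero, call these numbers $a$ and $b$, and set
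$$
\pi^1=b+\hat y,\qquad \pi^2=a+\mu,\qquad \pi^3=a+b .
$$
This is a residual form with $\Pi=0$. In particular, $\hat y=0$ is always attainable, because some literal of $C$ does not involve $Y$. By Theorem 1, a complete class is a potential class exactly when $a_t$ depends only on $\gamma^1$, $b_t$ depends only on $\gamma^2$, $\hat y_t$ does not depend on $\gamma^1$, and $\mu_t$ does not depend on $\gamma^2$.

Third, suppose that there is a potential class. Fix $\gamma^3$ and $t\ge1$. Choose one policy of player 1 for each clause that can be spelled in $t$ slots, and one policy of player 2 for each such variable. Then $\mu_t$ is a function $\mu(C)$, and $\hat y_t$ is a function $\omega(Y)$. If all variables of $C$ lie in the square, take $Y$ to be the variable of literal $\mu(C)$. The definition of $\hat y$ shows that $\omega$ satisfies $C$. Every finite set of clauses has a translate inside such a square, so the formula is satisfiable by compactness.

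Finally, suppose that the formula is satisfiable. Give constant rules to players 1 and 2, and to player 3 in slot 0. In later slots, let player 3 use the rules $(\mu(C),\omega(Y))$, where $\omega$ is a satisfying assignment and $\mu(\cdot)$ selects a true literal in each clause. Also allow any change of the bit $y$ that leaves $\hat y$ unchanged. These rules are simultaneous and give $\hat y=\omega(Y)$, so (6) holds.

To check completeness, take a history and an action $(\mu,y)$. Require that literal $\mu$ of $C$ be true and that $Y$ have the value $\hat y$. These requirements are consistent and concern at most two copies, so some satisfying assignment meets them. A corresponding rule selects $(\mu,y)$ at this history. ∎

## VIII. Conclusions

The feedback substitution in the smart-grid example of [1] reaches well beyond that example. With ordered moves, it covers almost all finite-horizon two-player LQ games with scalar actions. Each further player costs every player exactly one more copy of the state, for continuous policies and $T\ge QS$. For nonlinear games with three players, the required memory can be unbounded, a suitable class may not exist, and its existence is undecidable.

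Our results concern exact potentials and, apart from Theorem 3, complete product classes. The equilibria obtained from (7) need not be subgame perfect. We have not treated weighted or ordinal potentials. For an infinite horizon with $\beta\ge3^{-Q}$, our only lower bound is Theorem 3, and we do not know whether Theorem 1 holds in that range.
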